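# On Partially Ordered Knapsacks, Small Unions, and a Square Root in the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson and Niemi proved that the Partially Ordered Knapsack problem is strongly NP-complete even when each item's value equals its weight. We ask how far this hardness result can be strengthened. For $n$ items and capacity $B$, Künnemann and Marx solve this case in time $f(B)n^{4\sqrt B}$. The best conditional lower bound, which comes from a transformation like Johnson and Niemi's, has only $\Omega(B^{1/3})$ in the exponent. We show that the square root is correct: assuming the Exponential Time Hypothesis, no algorithm runs in time $f(B)n^{O(B^{1/2-\varepsilon})}$, for any function $f$ and any $\varepsilon>0$. This holds even for orders with two levels and two distinct weights. Under the same hypothesis, we obtain the same bound for satisfying a set of implications with exactly $B$ true variables, and we show that the exponent for unit weights and $0/1$ values is $B^{1-o(1)}$. The proofs use a set system, built from a product of Parvaresh–Vardy codes, in which a single bound on the size of a union forces the choice of exactly one set from each of many classes.

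## 1. Introduction

Consider an acyclic digraph on $n$ vertices, in which each vertex $v$ has a positive integer weight $w(v)$ and a non-negative integer value $p(v)$. A set of vertices is *closed* if it includes all predecessors of its members. The Partially Ordered Knapsack problem asks for a closed set of greatest value among those of weight at most a given capacity $B$. We are mainly concerned with the case $p=w$, and with deciding whether some closed set has weight exactly $B$. We call this question Partially Ordered Subset Sum.

Johnson and Niemi [9] gave pseudo-polynomial algorithms for the knapsack problem on trees. Their Theorem 1 marks the limit of such algorithms: on general acyclic digraphs, Partially Ordered Subset Sum is already strongly NP-complete, by a transformation from CLIQUE. Yet the case $p=w$ is easier than this suggests. It has a polynomial time approximation scheme [7] (see also [5]). Moreover, although exhaustive search takes about $n^B$ steps, Künnemann and Marx [11] solve it exactly in time $f(B)n^{4\sqrt B}$.

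What, then, is the best possible exponent? With its weights made as small as possible, Johnson and Niemi's transformation turns a search for a $K$-clique into an instance with $B=\Theta(K^3)$. Under the Exponential Time Hypothesis (ETH), $K$-cliques cannot be found in time $f(K)n^{o(K)}$ [2], so an exponent $o(B^{1/3})$ is excluded. The lower bound in [11] is also a cube root.

The gap matters beyond knapsacks. Künnemann and Marx sort all Boolean constraint problems with a prescribed number of true variables into four regimes. Under their hypotheses they determine the growth of the exponent in three of them. In the remaining one, whose basic problem is the satisfaction of implications, they leave it between the cube root and the square root. We know of no later work that narrows this gap.

We close it, up to a factor $B^{o(1)}$. Assuming ETH, we show that Partially Ordered Subset Sum cannot be solved in time $f(B)n^{O(1+g(B))}$, where for large $B$

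$$g(B)=\frac{\sqrt B}{2^{8\sqrt{\log B\,\log\log B}}}=B^{1/2-o(1)}.$$

(Logarithms are to base 2, and $[r]=\{1,\dots,r\}$.) The transformation is unconditional and deterministic, and it also gives lower bounds under two weaker hypotheses.

In Section 2 we review the standard transformation and isolate the obstacle to improving it. In Section 3 we describe a code whose coordinates nearly preserve the size of every small set of codewords. In Section 4, the heart of the paper, we place this code on the lines of a grid and prove that the resulting set system is rigid. Section 5 uses that system to transform sparse constraint problems, and Section 6 derives the lower bounds. Section 7 describes what remains open.

## 2. Small Unions and the Clique Approach

It is convenient to pass through the decision version of the minimum union problem [4].

**SMALL UNION**

INSTANCE: A finite set $U$, a family $\mathcal F$ of subsets of $U$, and positive integers $M$ and $u\le |U|$.

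QUESTION: Does $\mathcal F$ have $M$ distinct members whose union has at most $u$ elements?

The *size* of an instance is $n=|U|+|\mathcal F|$. The following is the counting device of [9], restated for set systems.

**Lemma 1.** *An instance of SMALL UNION of size $n$ can be transformed in polynomial time into an equivalent instance of Partially Ordered Subset Sum with $n$ vertices on two levels, weights $1$ and $M+1$, and $B=(M+1)u+M$.*

*Proof.* Take a vertex of weight $M+1$ for each element of $U$ and a vertex of weight 1 for each member of $\mathcal F$. Draw an arc from each element to each member containing it.

Suppose a closed set of weight $B$ has $x$ elements and $y$ members. Then $y\equiv M \pmod{M+1}$, so $y\ge M$ and hence $x\le u$. Any $M$ of its members therefore have a union of size at most $u$. Conversely, given $M$ such members, enlarge their union to exactly $u$ elements. Together with the members, these form a closed set of weight $B$. □

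The clique transformation takes $U$ and $\mathcal F$ to be the vertices and edges of a graph, with $u=K$ and $M=\binom K2$. To reach the square root we need instances that require time about $n^u$, but in which $M$ is no larger than $u$.

There is a natural candidate, since binary constraint problems remain hard when there are only linearly many constraints [12]. Let the elements be pairs (variable, value), and let the members be the pairs of elements allowed by the constraints. A satisfying assignment then selects one element per variable and one member per constraint.

The trouble is that nothing obliges a solution of SMALL UNION to spread itself in this way. If a single constraint allows all pairs from two lists of $t$ values, then $2t$ elements already support $t^2$ members. The clique transformation escapes this only by demanding the greatest possible density.

We therefore need to force one choice from each class while keeping both $M$ and $u$ small. Algebraic constructions have been used to enforce such choices by Karthik and Manurangsi [10] and by Bukh, Karthik and Narayanan [1]. The latter obtain tight bounds for set intersection in terms of the number of chosen sets. After complementation, however, their unions grow with $n$, so they give no bound in terms of $B$.

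## 3. A Code That Preserves Small Sets

All our parameters derive from two integers $m,h\ge2$. Put

$$r=2^h,\qquad s=mh,\qquad d=\left\lfloor \frac{r}{4m^2h}\right\rfloor,\qquad u=r^m=2^s,\qquad M=mr^{m-1}.$$

Call $(m,h)$ *admissible* if $d\ge h$. For fixed $m$ this holds for all large $h$. We assume admissibility from now on, and note that it gives

$$M\le u,\qquad \frac{ds}{r}\le\frac1{4m},\qquad \frac{r}{8m^2h}\le d\le r. \tag{1}$$

Let $F$ be a finite field of characteristic 2 with $q\ge u^2$ elements. Fix distinct $\alpha_1,\dots,\alpha_r\in F$ and an irreducible polynomial $Q\in F[X]$ of degree $d$. Let $P$ be the space of polynomials over $F$ of degree less than $d$, and let $S=\{0,\dots,s-1\}$. For $\varphi\in P$, $b\in S$ and $i\in[r]$, define

$$\varphi^{[b]}=\varphi^{2^b}\bmod Q,\qquad \lambda_{i,b}(\varphi)=\big(\varphi^{[b]}(\alpha_i)\big)^{1/2^b},\qquad L_i(\varphi)=\big(\lambda_{i,b}(\varphi)\big)_{b\in S}.$$

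The root exists and is unique because squaring is an automorphism of $F$. Each $\lambda_{i,b}$ is $F$-linear, since

$$(\varphi+\psi)^{[b]}=\varphi^{[b]}+\psi^{[b]}\qquad\text{and}\qquad (c\varphi)^{[b]}=c^{2^b}\varphi^{[b]}\quad(c\in F).$$

Also $\lambda_{i,0}(\varphi)=\varphi(\alpha_i)$.

Apart from the roots, this is a Parvaresh–Vardy code [13]. The next lemma is a determinant form of the expansion theorem that Guruswami, Umans and Vadhan [6] proved for such codes. The use of powers of the characteristic to obtain linearity appears in Cheraghchi [3]. We give the short proof because we need a loss that vanishes when $t=1$.

**Lemma 2.** *If $T\subseteq P$ has $t$ elements, where $1\le t\le u$, then*

$$\sum_{i=1}^r\big(t-|L_i(T)|\big)\le ds\,(t-1). \tag{2}$$

*Proof.* Write each $j\in\{0,\dots,t-1\}$ in binary as $j=\sum_{b\in S}j_b2^b$. Form the $t\times t$ matrix over $F[X]$ whose entry in row $\varphi\in T$ and column $j$ is

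$$\prod_{b:\,j_b=1}\varphi^{[b]},$$

where the product is not reduced modulo $Q$. Let $\Delta$ be its determinant. Column 0 consists of ones and all other entries have degree at most $ds$, so $\deg\Delta\le ds(t-1)$.

Modulo $Q$ the entry is $\varphi^j$. The matrix thus reduces to a Vandermonde matrix with distinct nodes in the field $F[X]/(Q)$, and so $\Delta\ne0$.

Now fix $i$ and group the rows according to $L_i(\varphi)$. Rows in the same group agree at $X=\alpha_i$. Subtracting one row of each group from the others in that group produces $t-|L_i(T)|$ rows divisible by $X-\alpha_i$. Hence $\alpha_i$ is a root of $\Delta$ of at least that multiplicity. Summing over $i$ gives (2). □

We shall encode many polynomials side by side, and this costs nothing.

**Lemma 3.** *Let $J$ be a finite set, and let $L_i$ act on $P^J$ componentwise. Then (2) holds for every $T\subseteq P^J$ with $t$ elements, $1\le t\le u$.*

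*Proof.* Choose $c\in F^J$ uniformly at random, and map each array $(\varphi_\beta)_{\beta\in J}$ to $\sum_\beta c_\beta\varphi_\beta\in P$. Two distinct arrays have the same image with probability at most $1/q$. Since $\binom t2<q$, some $c$ maps $T$ injectively, say onto $T'$.

By linearity, $L_i$ of an array determines $L_i$ of its image. Thus $|L_i(T)|\ge|L_i(T')|$ for all $i$, and Lemma 2 applies to $T'$. □

## 4. A Rigid Set System on a Grid

Consider the grid $[r]^m$. A *line in direction $j$* consists of the $r$ points obtained by fixing all coordinates but the $j$th. There are $u$ points and $M$ lines, and each point lies on one line in each direction. We call $[d]^m$ the *core* of the grid.

The *route* from a point $x$ to a point $x'$ is the sequence $z_0,\dots,z_m$ in which $z_j$ takes its first $j$ coordinates from $x'$ and the others from $x$. Thus $z_0=x$, $z_m=x'$, and $z_{j-1}$ and $z_j$ lie on a common line in direction $j$. A route between core points stays in the core.

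A *symbol* is an array $y\in F^{S^m}$, and its *label* is the entry $y[0,\dots,0]$. For $b\in S^m$, let $b_{-j}$ be $b$ with its $j$th coordinate deleted.

Let $e$ be a line in direction $j$. An array of polynomials $\varphi_\beta\in P$, indexed by $\beta\in S^{[m]\setminus\{j\}}$, assigns to each $x\in e$ the symbol $y_x$ given by

$$y_x[b]=\lambda_{x_j,b_j}(\varphi_{b_{-j}}). \tag{3}$$

In other words, $y_x$ is obtained by applying $L_{x_j}$ to the array. We call the set $\{(x,y_x):x\in e\}$ a *word on $e$*. It is an $r$-element subset of

$$U=[r]^m\times F^{S^m}.$$

A word determines its line. It also determines its array, because the entries with $b_j=0$ give the values of each polynomial at $r\ge d$ places. So each line carries $q^{ds^{m-1}}$ words.

A *tiling* is an assignment of one symbol to every point whose restriction to every line is a word. A tiling supplies $M$ words whose union has exactly $u$ elements. Our first observation, the usual encoding of a product code, is that tilings are plentiful.

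**Lemma 4.** *For every function $\pi:[d]^m\to F$ there is a tiling that has label $\pi(x)$ at each core point $x$.*

*Proof.* For $i\in[d]$, let $\chi_i\in P$ take the value 1 at $\alpha_i$ and 0 at the others among $\alpha_1,\dots,\alpha_d$. For $x\in[r]^m$ put

$$y_x[b]=\sum_{z\in[d]^m}\pi(z)\prod_{l=1}^m\lambda_{x_l,b_l}(\chi_{z_l}).$$

If $x$ is in the core and $b=(0,\dots,0)$, only the term $z=x$ survives, so the label is $\pi(x)$.

On a line in direction $j$ the coordinates $x_l$ with $l\ne j$ are fixed. By linearity, (3) then holds with

$$\varphi_\beta=\sum_{z\in[d]^m}\pi(z)\Big(\prod_{l\ne j}\lambda_{x_l,\beta_l}(\chi_{z_l})\Big)\chi_{z_j}. \qquad\square$$

The main point is that tilings are the only way to fit $M$ words into $u$ elements. By Lemma 3, piling words onto a line requires almost as many symbols at its points. The grid is so well connected that this small saving can never pay for an uneven distribution.

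**Lemma 5 (Rigidity).** *If $M$ distinct words have a union of at most $u$ elements, then they are the words of a tiling.*

*Proof.* Let $t_e$ be the number of chosen words on the line $e$. Let $\sigma_x$ be the number of symbols that the union contains at the point $x$. We show that all these numbers equal 1.

Choose a pair $(x,e)$ with $x\in e$ uniformly at random. Then $x$ is a uniform point and $e$ is a uniform line, so

$$\mathbb E\,t_e=1,\qquad \mathbb E\,\sigma_x\le1.$$

Define

$$D=\mathbb E\,|t_e-1|,\qquad \mu=\mathbb E\,|t_e-\sigma_x|,$$

and write $c^+=\max\{c,0\}$. We bound each of $\mu$ and $D$ in terms of the other.

*The code bounds $\mu$.* For every line $e$,

$$\sum_{x\in e}(t_e-\sigma_x)^+\le ds\,(t_e-1)^+ .$$

This is trivial if $t_e=0$. Otherwise $1\le t_e\le M\le u$, and we apply Lemma 3 to the set $T$ of arrays of the chosen words on $e$. The inequality follows because $\sigma_x\ge|L_i(T)|$ at the $i$th point $x$ of $e$.

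Since $t_e-1$ has mean zero, $\mathbb E(t_e-1)^+=D/2$. Since $t_e-\sigma_x$ has non-negative mean, $\mu\le2\,\mathbb E(t_e-\sigma_x)^+$. Averaging the displayed inequality over the lines and using (1), we get

$$\mu\le 2\cdot\frac{ds}{r}\cdot\frac D2\le\frac{D}{4m}. \tag{4}$$

*The grid bounds $D$.* Let $(x',e')$ be an independent copy of $(x,e)$. As $\mathbb E\,t_{e'}=1$, convexity gives $D\le\mathbb E|t_e-t_{e'}|$. Let $z_0,\dots,z_m$ be the route from $x$ to $x'$, and let $e_j$ be the line in direction $j$ through $z_{j-1}$ and $z_j$. Then

$$|t_e-t_{e'}|\le|t_e-\sigma_x|+\sum_{j=1}^m\Big(|\sigma_{z_{j-1}}-t_{e_j}|+|t_{e_j}-\sigma_{z_j}|\Big)+|\sigma_{x'}-t_{e'}|.$$

Let $\mu_j$ be the mean of $|t_e-\sigma_x|$ given that $e$ has direction $j$, so that $\sum_j\mu_j=m\mu$. Every point of the route is uniformly distributed. Hence both terms in the $j$th summand have mean $\mu_j$, and

$$D\le(2m+2)\mu. \tag{5}$$

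Since $m\ge2$, (4) and (5) give $D\le\frac34D$. Thus $D=0$, and then $\mu=0$. So every line has exactly one chosen word, and all chosen words through a point use the same symbol there. □

## 5. Encoding Sparse Constraint Systems

A *sparse system* has $N$ variables, each ranging over $[a]$ with $a\ge2$, and a collection of constraints. Each constraint lists the allowed pairs of values for two distinct variables, and each variable occurs in at most six constraints. We ask whether all the constraints can be satisfied.

A 3-SAT formula with $N$ non-empty clauses gives an equivalent sparse system with $N$ variables and $a=7$. The variable for a clause ranges over the satisfying assignments of that clause, repeated if there are fewer than seven. For each Boolean variable, list the clauses in which it occurs and require consecutive clauses to agree on it.

We shall store an assignment to a sparse system in the labels of the core, so that it can be checked one line at a time. Let $k=d^m$ be the number of core points. Compressing a constraint problem by routing it through a small graph is an idea of Marx [12], and our routing is a deterministic version of Valiant's two-phase scheme [14].

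**Lemma 6.** *If $N\ge k^3$, we can find in polynomial time a set $R_x$ of variables for each core point $x$ such that:*

*(a) $|R_x|\le39mN/k$;*

*(b) the two variables of each constraint lie together in some $R_x$;*

*(c) any two core points whose sets contain a variable $v$ are joined by a sequence of such points, in which consecutive points lie on a common line.*

*Proof.* Give each variable a *home* in the core, with at most $\lceil N/k\rceil\le2N/k$ variables per home. Group the constraints by the unordered pair of homes of their variables, which may coincide. Within each group, assign *meeting points* in the core to the constraints as evenly as possible.

For each constraint and each of its variables $v$, put $v$ in $R_y$ for all $y$ on the route from the home of $v$ to the meeting point. This gives (b). It also gives (c), since all routes for $v$ start at its home.

For (a), fix core points $x$ and $z$. At most $12N/k$ constraints have a variable with home $x$, and they form at most $k$ groups. The number of them with meeting point $z$ is therefore at most

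$$12N/k^2+k\le13N/k^2.$$

So the route from $x$ to $z$ carries at most $26N/k^2$ variables. For a given core point $y$ and a given $j\in\{0,\dots,m\}$, exactly $d^jd^{m-j}=k$ pairs $(x,z)$ have $y$ in position $j$ of their route. Hence

$$|R_y|\le26(m+1)N/k\le39mN/k. \qquad\square$$

We can now give the transformation. Its overhead is measured by

$$\Lambda=80\,m\,r\,(8m^3h^2)^m .$$

**Theorem 1.** *Let $(m,h)$ be admissible. A sparse system with $N\ge u^3$ variables over $[a]$ can be transformed into an equivalent instance of SMALL UNION with parameters $M\le u$ and size at most*

$$\bar n=a^{\Lambda N/u}.$$

*The transformation is deterministic and takes time $\bar n^{O(1)}$, with an absolute constant in the exponent.*

*Proof.* Since $k\le u$, Lemma 6 applies. Take $q=2^\ell$, where

$$\ell=\lceil39m(N/k)\log a\rceil\le40m(N/k)\log a.$$

We have $N/k\ge k\ge d\ge h$, so $\ell\ge2mh$ and $q\ge u^2$, as Section 3 requires.

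Also $q\ge a^{|R_x|}$ for every core point $x$. We may therefore fix a map from $F$ onto the assignments to $R_x$: read the $\ell$ bits of a field element as an integer, and use its last $|R_x|$ digits in base $a$. In this way a symbol at $x$ *represents*, through its label, an assignment to $R_x$.

Call a word *legal* if both of the following hold.

1. At each core point $x$ of its line, the represented assignment satisfies all constraints with both variables in $R_x$.
2. The assignments represented at any two core points of its line agree on their common variables.

All words on a line that misses the core are legal. Our instance consists of $U$, the family $\mathcal F$ of legal words, and the numbers $M$ and $u$.

Suppose the system has a satisfying assignment. For each core point $x$, choose a label $\pi(x)$ that represents its restriction to $R_x$. The tiling of Lemma 4 then consists of $M$ legal words whose union has $u$ elements.

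Conversely, suppose $M$ distinct legal words have a union of at most $u$ elements. By Lemma 5 they form a tiling, so each core point represents a single assignment. By condition 2 and Lemma 6(c), each variable receives the same value wherever it appears. By condition 1 and Lemma 6(b), these values satisfy every constraint. A variable that appears nowhere is unconstrained.

The size of the instance is at most

$$uq^{s^m}+Mq^{ds^{m-1}}\le2u\,q^{ds^m}\le q^{2ds^m}.$$

By (1), $d\le r$ and $s^m/k=(mh/d)^m\le(8m^3h^2)^m/u$. Hence

$$\log q^{2ds^m}\le80\,m\,d\,\frac{s^m}{k}\,N\log a\le\frac{\Lambda N}{u}\log a=\log\bar n.$$

Finally, $q^d$, $a$ and $N$ are all at most $\bar n$. For $N$, note that $q\ge N/k$ and $q\ge k$. So the field, the polynomial $Q$ and the list of legal words can all be found by exhaustive search in time $\bar n^{O(1)}$. □

## 6. The Lower Bounds

We consider three hypotheses.

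**(H1)** For some $\gamma>0$, 3-SAT with $N$ clauses cannot be solved in time $O(2^{\gamma N})$.

**(H2)** There are no $\delta>0$ and function $g$ such that sparse systems can be solved in time $g(N)\,a^{O(N^{1-\delta})}$.

**(H3)** There is no $\delta>0$ such that 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\delta})}$.

By the Sparsification Lemma [8], (H1) is equivalent to ETH. It implies (H2) by [12], and it plainly implies (H3). We include the last two because a slightly subexponential algorithm for 3-SAT would not by itself refute them.

Define the non-decreasing function $\Gamma$ by $\Gamma(x)=2^{8\sqrt{\log x\,\log\log x}}$ for $x\ge4$, and $\Gamma(x)=1$ for $x<4$. Note that $\Gamma(x)=x^{o(1)}$. In the proofs below we assume, without loss of generality, that $f$ is non-decreasing and at least 1.

**Theorem 2.** *Consider SMALL UNION restricted to instances with $M\le u$, and let $0<\varepsilon<1$.*

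*(i) Under (H1), it cannot be solved in time $f(u)\,n^{O(1+u/\Gamma(u))}$ for any $f$.*

*(ii) Under (H2), it cannot be solved in time $f(u)\,n^{O(u^{1-\varepsilon})}$ for any $f$.*

*(iii) Under (H3), it cannot be solved in time $2^{\mathrm{poly}(u)}\,n^{O(u^{1-\varepsilon})}$.*

*Proof.* (i) Let $h$ be large and take $m=\lceil h/\log h\rceil$. Then $8\le m\le h$, the pair $(m,h)$ is admissible, and

$$\log\Lambda\le\log(80h)+h+m(5\log h+3)\le7h.$$

Also $\log u=mh\ge h^2/\log h$ and $\log\log u\ge\log h$, so $\Gamma(u)\ge2^{8h}$. Since $u\ge2^{8h}$ as well, the exponent of the supposed algorithm is $O(u/2^{8h})$.

By Theorem 1, a formula with $N\ge u^3$ clauses can then be decided in time

$$f(u)\,\big(7^{\Lambda N/u}\big)^{O(u/2^{8h})}\le f(u)\,2^{O(N/2^h)},$$

where the implied constant does not depend on $h$. For fixed $h$, both $f(u)$ and the threshold $u^3$ are constants. Taking $h$ large enough contradicts (H1).

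(ii) Fix $m=\lceil4/\varepsilon\rceil$. As $h$ grows, $\Lambda=O(rh^{2m})=O(r^2)=O(u^{\varepsilon/2})$. By Theorem 1, for every admissible $h$ with $u^3\le N$, the supposed algorithm solves sparse systems in time

$$f(u)\,a^{O(Nu^{-\varepsilon/2})}, \tag{6}$$

again with a constant independent of $h$.

For large $N$, take the largest $h$ with $u\le N^{1/3}$. It is admissible, and $u\ge2^{-m}N^{1/3}$. Then (6) is at most $f(N)\,a^{O(N^{1-\varepsilon/6})}$. Systems with bounded $N$ are solved by exhaustive search in time $a^{O(1)}$. This contradicts (H2).

(iii) Suppose $f(u)=2^{O(u^c)}$, where we may assume $c\ge2$. Use (6) with $a=7$ and the largest $h$ for which $u\le N^{1/(2c)}$. The resulting time is $2^{O(\sqrt N+N^{1-\varepsilon/(4c)})}$, which contradicts (H3). □

Our main result follows.

**Theorem 3.** *Consider Partially Ordered Subset Sum restricted to two-level orders with two distinct weights, and let $0<\varepsilon<1/2$.*

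*(i) Under (H1), it cannot be solved in time $f(B)\,n^{O(1+\sqrt B/\Gamma(B))}$ for any $f$.*

*(ii) Under (H1) or (H2), it cannot be solved in time $f(B)\,n^{O(B^{1/2-\varepsilon})}$ for any $f$.*

*(iii) Under (H3), it cannot be solved in time $2^{\mathrm{poly}(B)}\,n^{O(B^{1/2-\varepsilon})}$.*

*Proof.* When $M\le u$, Lemma 1 gives $u\le B\le3u^2$. Therefore

$$\sqrt B/\Gamma(B)=O(u/\Gamma(u))\qquad\text{and}\qquad B^{1/2-\varepsilon}=O(u^{1-2\varepsilon}),$$

and Theorem 2 applies. The case (H1) of (ii) follows from (i), since $\Gamma(B)=O(B^\varepsilon)$. □

Together with the $f(B)n^{4\sqrt B}$ algorithm of [11], Theorem 3 shows that under ETH the best power of $B$ in the exponent is exactly $1/2$. The lower bound carries over to the basic problem of the unresolved regime in [11].

**Corollary 1.** *Statements (i)–(iii) of Theorem 3 also hold for deciding whether a set of implications $x\Rightarrow y$ on $n$ Boolean variables has a satisfying assignment with exactly $B$ true variables.*

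*Proof.* In the instance of Lemma 1, replace each vertex $v$ by $w(v)$ variables, made equal by a cycle of implications. For each arc $(v,v')$, let a variable of $v'$ imply a variable of $v$. Satisfying assignments with $B$ true variables correspond to closed sets of weight $B$. As $M\le u\le n$, there are at most $n(n+1)$ variables, so exponents change only by a constant factor. □

Finally, the square root depends on the equality of values and weights. Without it, exhaustive search is close to optimal even for unit weights.

**Corollary 2.** *Under (H1) or (H2), Partially Ordered Knapsack with unit weights and values in $\{0,1\}$ cannot be solved in time $f(B)\,n^{O(B^{1-\varepsilon})}$, for any $f$ and any $0<\varepsilon<1$.*

*Proof.* Use the digraph of Lemma 1 with all weights 1. Give value 1 to the members of $\mathcal F$ and value 0 to the elements of $U$, and let $B=u+M\le2u$.

A closed set of weight at most $B$ and value at least $M$ has at least $M$ members and at most $u$ elements. Conversely, $M$ members with a union of size at most $u$ give such a set. Now apply Theorem 2, noting for (H1) that $u^{1-\varepsilon}=O(u/\Gamma(u))$. □

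## 7. Concluding Remarks

We have shown that, under ETH, Johnson and Niemi's hardness result for $p=w$ can be strengthened to the exponent $B^{1/2-o(1)}$. By the algorithm of Künnemann and Marx, it cannot be strengthened beyond $O(\sqrt B)$. The two levels and two weights of the original transformation suffice; only the set system has to change.

We have not ruled out every exponent $o(\sqrt B)$. The factor $\Gamma(B)$ has two sources. A word describes an entire line, which favors short lines. Each dimension of the grid lowers the rate of the code, which favors few dimensions. A set system that satisfies Lemmas 4 and 5 with words of polylogarithmic length, and with a core covering an inverse polylogarithmic fraction of the points, would be a natural route to a polylogarithmic loss. We do not know whether one exists.

Our words also have $r$ elements each, so the in-degrees of the hard instances grow with $B$. In the clique transformation they are at most 2. It remains open whether the square root is still the right exponent for two-level orders of in-degree 2.
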